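\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}
\def\bG{\mathbf{G}}
\def\bA{\mathbf{A}}
\def\bE{\mathbf{E}}
\def\bN{\mathbf{N}}
\def\bW{\mathbf{W}}
\def\bI{\mathbf{I}}
\def\br{\mathbf{r}}
\def\bx{\mathbf{x}}
\def\bzero{\mathbf{0}}
\def\bpsi{\boldsymbol{\psi}}
\def\bPsi{\boldsymbol{\Psi}}
\def\bSigma{\boldsymbol{\Sigma}}

\begin{document}
\title{A Pathwise Convergence Proof for\\ Online Categorical Subspace Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streams of incomplete categorical vectors can be sketched by alternating a ridge-regularized fit of each datum with a gradient step on a latent subspace. The main theorem of Shen, Mardani, and Giannakis states that, for independent and identically distributed (i.i.d.) data and bounded subspace iterates, this scheme drives the gradient of the empirical cost to zero. Their argument rests on surrogate costs and quasi-martingales. This paper gives a \emph{deterministic} proof of a few lines. Each sketch adds to the squared norm of the subspace matrix, so bounded iterates force the sketches to vanish in time average, and the gradient vanishes with them. No statistical assumption is needed. Boundedness turns out to be restrictive, so a second short proof is given that assumes i.i.d.\ data and dispenses with boundedness. For \emph{finite} streams, the norm calculation also yields regret of order $(\ln T)/T$ without strong convexity.
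\end{abstract}

\begin{IEEEkeywords}
Online subspace learning, categorical data, asymptotic stationarity, norm balance, regret.
\end{IEEEkeywords}

\section{Introduction}
Low-dimensional sketches make it affordable to impute and classify high-dimensional data. When the data are categorical, incomplete, and sequential, as user ratings are, both the sketches and their subspace must be learned from a nonlinear likelihood, one datum at a time. The categorical subspace learning (CSL) scheme of Shen, Mardani, and Giannakis~\cite{SMG} does so for the Probit, Tobit, and Logit models. Its main guarantee is asymptotic stationarity~\cite[Prop.~1]{SMG}. A proof appears to face three obstacles: (c1) the cost is nonconvex; (c2) it changes with every random datum; and (c3) it contains sketches computed from outdated subspaces.

Earlier analyses meet these obstacles with stochastic majorization-minimization. The proof outlined in~\cite{SMG} follows~\cite{MBPS,MMG}. It shows that a surrogate cost is a quasi-martingale, that its gap to the true cost closes, and that the gradients then agree. A compact complete version of this method is~\cite[Prop.~3.3]{Mairal}. It uses the quasi-martingale convergence theorem, a uniform law of large numbers with a rate, a stability bound for the iterates, and a lemma that turns summability into convergence. Markovian data are treated in~\cite{Lyu}. Another route is the convergence theorem for stochastic gradient descent (SGD)~\cite{BT}, which has a short proof in~\cite{Orabona}. It requires smoothness of the expected cost and martingale convergence, and its conclusion must still be transferred to the empirical cost and the outdated sketches.

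The proof given here uses none of these tools. It expands one square, sums over time, and applies the Cauchy--Schwarz inequality. The identity behind it is known. Kang and Spanos~\cite[Lemmas~3 and~5]{KS} derived it for sequential logistic principal component analysis, and used it to bound the subspace norm in terms of the sketches. They also observed growing subspaces and shrinking sketches numerically, but relied on quasi-martingales for convergence. Related norm identities underlie~\cite{DHL,ALL}. The step taken here is to read the identity in the opposite direction: a bound on the subspace bounds the total weighted energy of the sketches, and this already implies the theorem.

The argument also exposes how strong the boundedness assumption is. In fact, it fails almost surely (a.s.) for nondegenerate i.i.d.\ streams. The conclusion is therefore proved a second time without it, so that either of the two assumptions in~\cite{SMG} suffices alone.

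Sections~\ref{sec:pre} and~\ref{sec:alg} recall the models and the iterations. Section~\ref{sec:main} contains the entire proof of the main theorem, and the remainder of Section~\ref{sec:perf} gives extensions. Section~\ref{sec:conc} closes the paper.

\noindent\textit{Notation}: Matrices and vectors are set in bold. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, with inner product $\langle\cdot,\cdot\rangle$. The standard Gaussian density is $\phi$, and $\bU_t$ is the iterate written $\bU[t]$ in~\cite{SMG}.

\section{Preliminaries and Problem Statement}\label{sec:pre}
At time $t$, entries $y_{i,t}$ are observed for $i\in\Omega_t\subseteq\{1,\ldots,D\}$. They are modeled through a latent vector $\bx=\bU\bpsi$, with subspace matrix $\bU\in\mathbb{R}^{D\times d}$ and sketch $\bpsi\in\mathbb{R}^d$. The negative log-likelihood of the $t$-th datum is
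\[
h_t(\bx):=-\sum_{i\in\Omega_t}\log\ell(y_{i,t};x_i).
\]

\subsection{Probit, Tobit, and Logit models}
For a Probit entry or a censored Tobit entry, $\ell(y;x)$ is the probability that an $\mathcal{N}(x,\sigma^2)$ variable falls in the interval coded by $y$. The thresholds are fixed. For an uncensored Tobit entry, $\ell(y;x)=\phi((y-x)/\sigma)$. For a Logit entry, $\ell$ is a logistic or softmax probability. With $J$ Logit classes, $x_i$ is a block of $J-1$ log-odds, which only changes the number of rows of $\bU$.

The data in~\cite{SMG} come from a finite alphabet, so only finitely many functions $h_t$ occur. Here, uncensored Tobit entries may also range over a bounded set, which adds quadratics with bounded coefficients; see Remark~1 for unbounded ones. In either case, the definitions give the following property.

\smallskip
\noindent\textbf{(B)} \textit{The functions $h_t$ are smooth and nonnegative, and $h_t$ and $\nabla h_t$ are bounded on bounded sets, uniformly over the data.}

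\subsection{Rank-regularized criterion}
Fix $\lambda>0$. The batch estimator penalizes the negative log-likelihood by $\lambda$ times the nuclear norm of $\bU\bPsi$, where $\bPsi:=[\bpsi_1,\ldots,\bpsi_t]$. Its factored and normalized form is
\[
\text{(P)}\qquad \min_{\bU,\bPsi}\ \frac1t\sum_{\tau=1}^t\Big[h_\tau(\bU\bpsi_\tau)+\frac\lambda2\|\bpsi_\tau\|^2\Big]+\frac{\lambda}{2t}\|\bU\|^2 .
\]

\section{The Online Iterations}\label{sec:alg}
Let $g_t(\bpsi,\bU):=h_t(\bU\bpsi)+\frac\lambda2\|\bpsi\|^2+\frac{\lambda}{2t}\|\bU\|^2$. Starting from $\bU_0$, CSL repeats the two steps
\begin{align*}
\textbf{(S1)}\quad&\bpsi_t=\arg\min_{\bpsi}\,g_t(\bpsi,\bU_{t-1})\\
\textbf{(S2)}\quad&\bU_t=\bU_{t-1}-\mu_t\bG_t
\end{align*}
where
\[
\bG_t:=\nabla_{\bU}g_t(\bpsi_t,\bU_{t-1})=\br_t\bpsi_t^\top+\frac\lambda t\bU_{t-1},
\qquad \br_t:=\nabla h_t(\bU_{t-1}\bpsi_t).
\]
Let $H$ bound $h_t(\bzero)$ for all data. Comparison with $\bpsi=\bzero$ in (S1) gives $\|\bpsi_t\|\le B_\psi:=\sqrt{2H/\lambda}$.

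The empirical cost $C_t(\bU)$ is the objective of (P) evaluated at the sketches from (S1). Its gradient is
\begin{equation}\label{eq:grad}
\nabla C_t(\bU)=\frac1t\sum_{\tau=1}^t\nabla h_\tau(\bU\bpsi_\tau)\bpsi_\tau^\top+\frac\lambda t\bU .
\end{equation}

The step-size rule of~\cite[Prop.~1]{SMG} is
\begin{equation}\label{eq:rule}
\mu_t=1/\bar\alpha_t,\qquad \bar\alpha_t\ge ct,\qquad \delta_2\|\bpsi_t\|^2+\lambda/t\le\alpha_t\le c'
\end{equation}
for positive constants $c,c'$ and a positive model constant $\delta_2$. Here $\bar\alpha_t:=\sum_{\tau\le t}\alpha_\tau$ is the accumulated curvature of the surrogates, a definition left implicit in~\cite{SMG}; cf.~\cite{MMG,KS}. In particular,
\begin{equation}\label{eq:step}
\frac1{c't}\le\mu_t\le\frac1{ct}.
\end{equation}

\section{Performance Analysis}\label{sec:perf}
The assumptions made in~\cite{SMG} are the following.

\smallskip
\textit{(as1) The observations $(\Omega_t,\{y_{i,t}\}_{i\in\Omega_t})$ are i.i.d.\ over time.}

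\textit{(as2) There is a finite $B_u$ such that $\|\bU_t\|\le B_u$ for all $t$.}
\smallskip

\noindent The main theorem there asserts that (as1), (as2), and \eqref{eq:rule} imply $\nabla C_t(\bU_t)\to\bzero$. This limit is what~\cite{SMG} calls convergence to the stationary-point set of the batch estimator.

One elementary fact about series, Kronecker's lemma, will be used:
\begin{equation}\label{eq:kron}
\sum_{t\ge1}\frac{a_t}{t}\ \text{converges}\quad\Longrightarrow\quad\frac1t\sum_{\tau=1}^ta_\tau\to0 .
\end{equation}
Indeed, if $s_t$ are the partial sums of the series, the average equals $s_t-\frac1t\sum_{\tau<t}s_\tau$, and both terms have the same limit.

\subsection{Asymptotic convergence analysis}\label{sec:main}
The next statement contains the main theorem. It omits (as1), and weakens \eqref{eq:rule} to \eqref{eq:step}.

\begin{proposition}\label{prop:main}
For every data stream along which (as2) and \eqref{eq:step} hold, $\nabla C_t(\bU_t)\to\bzero$.
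\end{proposition}

\begin{IEEEproof}
\textbf{(Step 1)} \textit{The sketches vanish on average.} Optimality in (S1) reads $\bU_{t-1}^\top\br_t=-\lambda\bpsi_t$. Therefore
\begin{equation}\label{eq:balance}
\langle\bG_t,\bU_{t-1}\rangle=-\lambda\|\bpsi_t\|^2+\frac\lambda t\|\bU_{t-1}\|^2 .
\end{equation}
Squaring (S2) and dropping $\mu_t^2\|\bG_t\|^2$ gives
\[
\|\bU_t\|^2\ge\|\bU_{t-1}\|^2+2\lambda\mu_t\big(\|\bpsi_t\|^2-B_u^2/t\big).
\]
Summing over $t\le T$ yields
\begin{equation}\label{eq:energy}
\sum_{t=1}^T\mu_t\|\bpsi_t\|^2\le B_u^2\Big(\frac1{2\lambda}+\sum_{t=1}^T\frac{\mu_t}{t}\Big).
\end{equation}
By \eqref{eq:step}, the right side stays bounded as $T\to\infty$, and hence $\sum_t\|\bpsi_t\|^2/t<\infty$. By \eqref{eq:kron}, $\frac1t\sum_{\tau\le t}\|\bpsi_\tau\|^2\to0$.

\textbf{(Step 2)} \textit{The gradient vanishes with them.} By (B), some $K$ bounds every $\|\nabla h_\tau\|$ on the ball of radius $B_uB_\psi$. Then \eqref{eq:grad} and the Cauchy--Schwarz inequality give
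\begin{equation}\label{eq:final}
\|\nabla C_t(\bU_t)\|\le K\Big(\frac1t\sum_{\tau=1}^t\|\bpsi_\tau\|^2\Big)^{1/2}+\frac{\lambda B_u}{t}
\end{equation}
which tends to zero.
\end{IEEEproof}

\smallskip
\noindent\textbf{Remark 1 (Variants):} If $C_t$ is read as $\frac1t\sum_\tau g_\tau(\bpsi_\tau,\cdot)$, with each term keeping its own weight $\lambda/(2\tau)$, the last term of \eqref{eq:final} gains a harmless factor of at most $1+\ln t$. Unbounded Tobit data are also covered. In that case \eqref{eq:rule} bounds the sketches, and $\|\nabla h_\tau(\bU_t\bpsi_\tau)\|\le K(1+\|\mathbf{y}_\tau\|)$, where $\mathbf{y}_\tau$ collects the observed entries. Step~1 is unchanged. Step~2 works whenever $\frac1t\sum_{\tau\le t}\|\mathbf{y}_\tau\|^2$ stays bounded, which holds a.s.\ for i.i.d.\ data of finite variance.

\subsection{Refitted sketches}
A batch solver would refit the past sketches to the current subspace. To cover this notion of stationarity too, define
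\[
f_t(\bU):=\min_{\bpsi}\Big[h_t(\bU\bpsi)+\frac\lambda2\|\bpsi\|^2\Big],\qquad
C_t^\star(\bU):=\frac1t\sum_{\tau=1}^tf_\tau(\bU)+\frac\lambda{2t}\|\bU\|^2
\]
and denote the minimizer by $\bpsi_t^\star(\bU)$. Thus $C_t^\star$ is the objective of (P) minimized over $\bPsi$. The extensions below need some regularity that Proposition~\ref{prop:main} did not.

\begin{lemma}\label{lem:reg}
With $\kappa:=\max\{1,\sigma^{-2}\}$, one has $\bzero\preceq\nabla^2h_t\preceq\kappa\bI$. The minimizer $\bpsi_t^\star(\bU)$ is unique, and
\[
\nabla f_t(\bU)=\nabla h_t\big(\bU\bpsi_t^\star(\bU)\big)\,\bpsi_t^\star(\bU)^\top .
\]
Moreover, there are constants $M,L$, independent of the data, such that on the whole space $0\le f_t\le H$, $\|\nabla f_t\|\le M$, and both $\bpsi_t^\star$ and $\nabla f_t$ are $L$-Lipschitz.
\end{lemma}

\begin{IEEEproof}
Deferred to the Appendix.
\end{IEEEproof}

Enlarge $L$ so that $L\ge\kappa B_\psi^2$, and put
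\[
\bA_t:=\frac1t\sum_{\tau=1}^t\br_\tau\bpsi_\tau^\top,\qquad
\epsilon_t:=\frac1t\sum_{\tau=1}^t\|\bU_t-\bU_{\tau-1}\| .
\]
The maps $\bU\mapsto\nabla h_\tau(\bU\bpsi_\tau)\bpsi_\tau^\top$ and $\nabla f_\tau$ are $L$-Lipschitz, and both equal $\br_\tau\bpsi_\tau^\top$ at $\bU_{\tau-1}$. Consequently,
\begin{equation}\label{eq:transfer}
\max\big\{\|\nabla C_t(\bU_t)\|,\|\nabla C_t^\star(\bU_t)\|\big\}\le\|\bA_t\|+L\epsilon_t+\frac\lambda t\|\bU_t\| .
\end{equation}

\begin{corollary}
Under (as2) and \eqref{eq:step}, $\nabla C_t^\star(\bU_t)\to\bzero$ and $\frac1t\sum_{\tau\le t}\|\bpsi_\tau-\bpsi_\tau^\star(\bU_t)\|\to0$.
\end{corollary}

\begin{IEEEproof}
Step~1 gives $\frac1t\sum_{\tau\le t}\|\bpsi_\tau\|\to0$. Since $\|\br_\tau\|\le K$, it follows that $\bA_t\to\bzero$. The $s$-th update enters $s$ of the differences in $\epsilon_t$, so
\[
\epsilon_t\le\frac1t\sum_{s=1}^ts\mu_s\|\bG_s\|\le\frac1{ct}\sum_{s=1}^t\Big(K\|\bpsi_s\|+\frac{\lambda B_u}{s}\Big)\to0 .
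\]
The first claim follows from \eqref{eq:transfer}. The average in the second is at most $L\epsilon_t$.
\end{IEEEproof}

\subsection{Convergence without bounded iterates}
Now keep (as1) and drop (as2). Let $F(\bU):=\mathbb{E}f_1(\bU)$. By Lemma~\ref{lem:reg} and dominated convergence, $\nabla F=\mathbb{E}\nabla f_1$ is bounded and $L$-Lipschitz. The next proof starts from the usual descent estimate for SGD; see e.g.~\cite{BT}. Since \eqref{eq:transfer} involves only time averages, it needs neither a uniform law of large numbers nor an argument excluding oscillations of the gradient. Its one probabilistic tool is that a martingale with $\sum_t\mathbb{E}\|\text{increment}_t\|^2<\infty$ converges a.s.~\cite[Ch.~12]{Williams}.

\begin{proposition}\label{prop:iid}
Let (as1) and \eqref{eq:rule} hold, with $\bU_0$ fixed and $\alpha_t$ determined by the first $t$ data. Then $\nabla C_t(\bU_t)$, $\nabla C_t^\star(\bU_t)$, and $\nabla F(\bU_t)$ tend to zero a.s.
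\end{proposition}

\begin{IEEEproof}
All implied constants below are deterministic. Since $\bar\alpha_t\ge\alpha_1\ge\lambda$, (S2) gives $\|\bU_t\|\le\|\bU_{t-1}\|+M/(ct)$, so $\|\bU_t\|=\mathcal{O}(1+\ln t)$. Set $\mu_0:=1/c$. Then $1/(c't)\le\mu_{t-1}\le2/(ct)$, and $\mu_{t-1}-\mu_t=\alpha_t\mu_t\mu_{t-1}=\mathcal{O}(t^{-2})$ for $t\ge2$. Hence (S2) can be written as
\begin{equation}\label{eq:sgd}
\bU_t=\bU_{t-1}-\mu_{t-1}\big(\nabla F(\bU_{t-1})+\bN_t\big)+\bE_t,\qquad\|\bE_t\|=\mathcal{O}(t^{-3/2})
\end{equation}
where $\bN_t:=\nabla f_t(\bU_{t-1})-\nabla F(\bU_{t-1})$. Given the first $t-1$ data, $\mu_{t-1}$ is known, and $\bN_t$ is bounded with zero mean.

Put $v_t:=\|\nabla F(\bU_{t-1})\|$. As $\nabla F$ is bounded and Lipschitz, \eqref{eq:sgd} gives
\[
\mathbb{E}F(\bU_t)\le\mathbb{E}F(\bU_{t-1})-\mathbb{E}[\mu_{t-1}v_t^2]+\mathcal{O}(t^{-3/2}).
\]
Summing and using $F\ge0$ shows that $\sum_tv_t^2/t<\infty$ a.s. By \eqref{eq:kron} and Cauchy--Schwarz, $\bar v_t:=\frac1t\sum_{\tau\le t}v_\tau\to0$ a.s.

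The martingales $\sum_t\bN_t/t$ and $\sum_t\mu_{t-1}\bN_t$ have increments $\mathcal{O}(1/t)$, so both converge a.s. The first, together with \eqref{eq:kron}, gives
\[
\|\bA_t\|\le\bar v_t+\Big\|\frac1t\sum_{\tau=1}^t\bN_\tau\Big\|\to0 .
\]
The second shows that $\bW_t:=\sum_{s\le t}(\bE_s-\mu_{s-1}\bN_s)$ converges. Summing \eqref{eq:sgd} from $\tau$ to $t$, taking norms, and averaging over $\tau$ yields
\[
\epsilon_t\le\frac2c\,\bar v_t+\frac1t\sum_{\tau=1}^t\|\bW_t-\bW_{\tau-1}\|\to0 .
\]
The claims follow from \eqref{eq:transfer} and from $\|\nabla F(\bU_t)\|\le\bar v_t+L\epsilon_t$.
\end{IEEEproof}

A random $\bU_0$ independent of the data is handled by conditioning. The next result shows why removing (as2) matters.

\begin{corollary}\label{cor:div}
In the setting of Proposition~\ref{prop:iid}, suppose that $\bU_0\ne\bzero$, $\alpha_1>\lambda$, and $\bSigma:=\mathbb{E}[\nabla h_1(\bzero)\nabla h_1(\bzero)^\top]$ is nonsingular. Then $\|\bU_t\|\to\infty$ a.s.
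\end{corollary}

\begin{IEEEproof}
By \eqref{eq:balance}, $\langle\bU_t,\bU_{t-1}\rangle\ge(1-\lambda\mu_t/t)\|\bU_{t-1}\|^2$. Hence $\|\bU_t\|\ge\|\bU_0\|\prod_{s\ge1}(1-\lambda\mu_s/s)>0$. Almost surely, any finite limit point $\bV$ therefore satisfies $\bV\ne\bzero$ and $\nabla F(\bV)=\bzero$. As in \eqref{eq:balance},
\[
0=\langle\nabla F(\bV),\bV\rangle=-\lambda\,\mathbb{E}\|\bpsi_1^\star(\bV)\|^2
\]
where the expectation is over one datum with $\bV$ held fixed. Thus $\bpsi_1^\star(\bV)=\bzero$ for almost every datum, and optimality gives $\bV^\top\nabla h_1(\bzero)=\bzero$. It follows that $\bV^\top\bSigma\bV=\bzero$, a contradiction.
\end{IEEEproof}

For example, $\bSigma$ is a positive multiple of $\bI$ for fully observed, independent, equiprobable signs under the binary Probit model with threshold zero.

\smallskip
\noindent\textbf{Remark 2 (Meaning of stationarity):} The bound \eqref{eq:final} holds at every $\bU$ with $\|\bU\|\le B_u$, so under (as2) the cost flattens on the whole ball. The gradient limit cannot be upgraded to a vanishing distance from the exact stationary points of (P). To see this, let $\nabla h_t(\bzero)=\bzero$ for all $t$, as for Probit data in a cell symmetric about zero. All sketches then vanish, and the only stationary point of (P) is the origin. Yet for $\alpha_1>\lambda$ and $\bU_0\neq\bzero$, the iterates tend to a nonzero multiple of $\bU_0$.

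\subsection{Regret analysis}
For a stream of length $T$, the regret considered in~\cite{SMG} is
\[
\mathcal{R}_T:=\frac1T\sum_{t=1}^T\big[g_t(\bpsi_t,\bU_T)-g_t(\bpsi_t,\bU_{t-1})\big].
\]
Inequality \eqref{eq:energy} holds for arbitrary positive step sizes, and it controls this quantity as well.

\begin{proposition}\label{prop:regret}
Let $\mu_t=\mu$, and let $\|\bU_t\|\le B_u$ for $0\le t\le T$. Then
\[
|\mathcal{R}_T|\le\Big(4+\frac{2\kappa B_u^2}{\lambda}\Big)\frac{\Lambda_T}{T},\qquad
\Lambda_T:=B_u^2\Big(\frac1{2\mu}+\lambda(1+\ln T)\Big).
\]
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:energy}, $P:=\sum_{t\le T}\|\bpsi_t\|^2\le\Lambda_T/\lambda$. Expand each $g_t(\bpsi_t,\cdot)$ about $\bU_{t-1}$. By Lemma~\ref{lem:reg}, its Hessian has eigenvalues in $[0,\kappa\|\bpsi_t\|^2+\lambda/t]$. Hence $T\mathcal{R}_T=S+Q$, where
\[
S:=\sum_{t=1}^T\langle\bG_t,\bU_T-\bU_{t-1}\rangle,\qquad0\le Q\le2B_u^2\big(\kappa P+\lambda(1+\ln T)\big).
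\]
From $\mu\sum_t\bG_t=\bU_0-\bU_T$ and \eqref{eq:balance},
\[
S=\frac1\mu\langle\bU_0-\bU_T,\bU_T\rangle+\lambda P-\lambda\sum_{t=1}^T\frac{\|\bU_{t-1}\|^2}{t}.
\]
The inner product lies in $[-2B_u^2,B_u^2/4]$. Therefore $-4\Lambda_T\le S+Q\le(3+2\kappa B_u^2/\lambda)\Lambda_T$.
\end{IEEEproof}

\smallskip
\noindent\textbf{Remark 3 (Constants):} The bound stated in~\cite[Prop.~2]{SMG} is $\frac{B^2}{\mu T}\big[\frac12(1+\ln T)^2+\frac56\big]$, with $B$ independent of $T$. Under (as2), Proposition~\ref{prop:regret} improves its order, and implies it for all large $T$ and any fixed $B>0$. It does not give the bound for every $T$ with the value $B=(\lambda B_u+\delta_1B_\psi)/\rho$ specified there. In that formula, $\delta_1$ is a model constant, $\rho$ is the strong convexity constant of the cost, and $B_\psi$ is any positive bound on the sketches. That value cannot hold in general. Take $T=\lambda=\|\bU_0\|=1$, $\mu=4$, and $\nabla h_1(\bzero)=\bzero$. Then $\bpsi_1=\bzero$, $\bU_1=-3\bU_0$, $B_u=3$, $\rho=1$, and $\mathcal{R}_1=4$, whereas the stated bound tends to $3$ as $B_\psi\downarrow0$.

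\section{Conclusions and Future Directions}\label{sec:conc}
Asymptotic stationarity of online CSL was derived from one inequality between the subspace norm and the energy of the sketches. The proof applies to every stream with bounded iterates, and uses no probability, convexity, or surrogate cost. A separate short argument covered i.i.d.\ streams, whose iterates are unbounded in the nondegenerate case. The norm inequality also gave a regret bound of order $(\ln T)/T$.

The growth of the iterates stems from a subspace penalty that fades with time while the sketch penalty stays fixed. It would be useful to determine the rate of this growth, and to find when the column space of $\bU_t$ converges despite it.

\appendix
\noindent\textbf{Proof of Lemma~\ref{lem:reg}:} \textit{Curvature.} The Hessian of $h_t$ is block diagonal, so entries can be treated separately. An uncensored Tobit entry contributes $\sigma^{-2}$. A Logit entry contributes the covariance matrix $\mathrm{diag}(\mathbf{p})-\mathbf{p}\mathbf{p}^\top$ of its class indicators, which lies between $\bzero$ and $\bI$. For an entry coding an interval $\mathcal{C}$, differentiation under the integral gives
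\[
(-\log\ell)''(x)=\sigma^{-2}(1-\mathrm{Var}\,Z)
\]
where $Z$ is a standard Gaussian conditioned on $(\mathcal{C}-x)/\sigma$. Let $a<b$ be the endpoints of this interval, and let $m:=\mathbb{E}Z\in(a,b)$. Integration by parts yields
\[
0\le\mathrm{Var}\,Z=\mathbb{E}[(Z-m)Z]=1-\frac{(b-m)\phi(b)+(m-a)\phi(a)}{\int_a^b\phi(z)\,dz}\le1
\]
where terms at infinite endpoints are zero. Thus $\bzero\preceq\nabla^2h_t\preceq\kappa\bI$.

\textit{Gradient and bounds.} The objective defining $f_t$ has Hessian at least $\lambda\bI$ in $\bpsi$. Its minimizer $\bpsi=\bpsi_t^\star(\bU)$ is therefore unique, and it is smooth in $\bU$ by the implicit function theorem. Put $\br:=\nabla h_t(\bU\bpsi)$. Optimality gives $\bU^\top\br=-\lambda\bpsi$, and the chain rule then gives $\nabla f_t(\bU)=\br\bpsi^\top$. Comparison with the zero sketch shows that $0\le f_t\le H$ and $\|\bpsi\|\le B_\psi$. Moreover,
\[
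0\le h_t(\bU\bpsi-\br/\kappa)\le h_t(\bU\bpsi)-\frac{\|\br\|^2}{2\kappa}\le H-\frac{\|\br\|^2}{2\kappa}
\]
so $\|\br\|\le\sqrt{2\kappa H}$. One may take $M:=B_\psi\sqrt{2\kappa H}$.

\textit{Lipschitz continuity.} Let $(\bpsi',\br')$ correspond to $\bU'$, and let $\Delta$ denote an unprimed quantity minus the primed one. The vector $\Delta\br$ is an averaged Hessian of $h_t$ applied to $\bU\bpsi-\bU'\bpsi'=\bU\Delta\bpsi+(\Delta\bU)\bpsi'$. The curvature bounds thus imply
\[
\kappa^{-1}\|\Delta\br\|^2\le(\Delta\br)^\top\big(\bU\Delta\bpsi+(\Delta\bU)\bpsi'\big).
\]
Subtracting the two optimality conditions gives $\bU^\top\Delta\br=-\lambda\Delta\bpsi-(\Delta\bU)^\top\br'$. After substitution,
\begin{align*}
\kappa^{-1}\|\Delta\br\|^2+\lambda\|\Delta\bpsi\|^2
&\le(\Delta\br)^\top(\Delta\bU)\bpsi'-(\br')^\top(\Delta\bU)\Delta\bpsi\\
&\le\|\Delta\bU\|\big(B_\psi\|\Delta\br\|+\sqrt{2\kappa H}\,\|\Delta\bpsi\|\big).
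\end{align*}
Hence $\|\Delta\br\|+\|\Delta\bpsi\|$ is at most $\|\Delta\bU\|$ times a constant depending only on $\kappa$, $\lambda$, and $H$. Since $\br$ and $\bpsi$ are bounded, their product $\nabla f_t$ is uniformly Lipschitz too.\hfill$\blacksquare$

\begin{thebibliography}{11}
\bibitem{SMG} Y.~Shen, M.~Mardani, and G.~B. Giannakis, ``Online categorical subspace learning for sketching big data with misses,'' arXiv:1609.08235, Sep. 2016. Statement numbers refer to this version.
\bibitem{MBPS} J.~Mairal, F.~Bach, J.~Ponce, and G.~Sapiro, ``Online learning for matrix factorization and sparse coding,'' \emph{J. Mach. Learn. Res.}, vol.~11, pp.~19--60, 2010.
\bibitem{MMG} M.~Mardani, G.~Mateos, and G.~B. Giannakis, ``Subspace learning and imputation for streaming big data matrices and tensors,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015; arXiv:1404.4667.
\bibitem{Mairal} J.~Mairal, ``Stochastic majorization-minimization algorithms for large-scale optimization,'' in \emph{Proc. NIPS}, 2013; arXiv:1306.4650.
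\bibitem{Lyu} H.~Lyu, ``Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates,'' arXiv:2201.01652, 2022.
\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, pp.~627--642, 2000.
\bibitem{Orabona} F.~Orabona, ``Almost sure convergence of SGD on smooth non-convex functions,'' blog post, parameterfree.com, 2020.
\bibitem{KS} Z.~Kang and C.~J. Spanos, ``Sequential logistic principal component analysis (SLPCA): Dimensional reduction in streaming multivariate binary-state system,'' arXiv:1407.4430, 2014.
\bibitem{DHL} S.~S. Du, W.~Hu, and J.~D. Lee, ``Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced,'' arXiv:1806.00900, 2018.
\bibitem{ALL} S.~Arora, Z.~Li, and K.~Lyu, ``Theoretical analysis of auto rate-tuning by batch normalization,'' arXiv:1812.03981, 2018.
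\bibitem{Williams} D.~Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}
\end{document}
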